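# ON THE LOSS OF GRADIENT SPARSITY IN ISOTROPIC TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degrees of freedom (DOF) of a total variation (TV) solution are bounded by the nullity of the difference operator restricted to its flat pixels. This nullity is commonly expected to be small. We show that the expectation can fail completely for isotropic TV with periodic forward differences on $N=n\times n$ pixels.

Consider denoising a bounded image under Gaussian noise of fixed variance, with $\log^3 n\ll\lambda\ll n$. With probability tending to one, the solution has *no flat pixel* in any fixed compact region around which the image is $C^1$ and its gradient is nonzero and avoids three lattice directions. If such regions exhaust the image and its TV is $O(n)$, the nullity is $(1-o(1))N$. The expected DOF, and the expected nullity for anisotropic TV, are then only $O(\sqrt N\log N)$.

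For arbitrary design and data, every connected component of the gradient support that does not wind around the torus contains a full square of side proportional to $\lambda/\|\mathbf A^\top(\mathbf y-\mathbf A\mathbf x^\star)\|_\infty$. Both results follow from a Harnack-type inequality for the discrete gradient. They concern exact zeros: the nonzero gradients may be exponentially small.

***Index Terms***— Total variation, degrees of freedom, staircasing, gradient sparsity, duality.

## 1. INTRODUCTION

Let an image $\mathbf x_0$ with $N=n^2$ pixels be observed through

$$\mathbf y=\mathbf A\mathbf x_0+\mathbf b,\qquad \mathbf A\in\mathbb R^{M\times N}. \tag{1}$$

TV regularization [2] estimates it by

$$\mathbf x^\star\in\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\,\mathrm{TV}(\mathbf x),\qquad \mathrm{TV}(\mathbf x)=\sum_i|(\mathbf D\mathbf x)_i|. \tag{2}$$

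Here $(\mathbf D\mathbf x)_i=(x_{i+e_1}-x_i,\ x_{i+e_2}-x_i)$, the boundary conditions are periodic, and $|\cdot|$ is the Euclidean norm. The *anisotropic* model uses the $\ell_1$ norm instead, and is a generalized lasso.

Let $\mathcal J$ be the set of *flat* pixels, where $(\mathbf D\mathbf x^\star)_i=0$, and let $\mathbf D_{\mathcal J}$ collect the corresponding rows of $\mathbf D$. Stein's risk estimate [3] measures the complexity of (2) by the divergence $\widehat{\mathrm{df}}$ of $\mathbf y\mapsto\mathbf A\mathbf x^\star$. For generalized lasso denoising, this divergence is a nullity [4]. For isotropic TV, formulas for it appear in [5] and in the work of Xue and Blu [1], who deduce

$$\widehat{\mathrm{df}}\le\mathrm{nullity}(\mathbf D_{\mathcal J}). \tag{3}$$

This bound is informative only if the solution has many flat pixels.

Much of the literature suggests that it does. Flat zones are stable under small changes of the data [6], and their formation, called staircasing, is well understood in 1-D [7]. In the planar continuum model they occur at extrema [8] and, at low noise, away from an extended support [9]. With finitely many measurements, the continuum model has piecewise constant solutions [10, 11]. The posterior mean has been advocated because it has no exactly flat zones [12]. Statistical analyses on the grid, such as [13, 14], treat the anisotropic model.

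The closest earlier work shows that forward differences blur oblique edges [15, 16] and estimates the resulting discretization error [17]. Such error estimates do not say which differences are exactly zero. We know of no previous determination of the size of the nullity in (3) for the isotropic model.

We prove a propagation principle: near an oblique direction, one significant gradient forces a whole triangle of nonzero gradients (Theorem 2.1). It implies that exact staircasing disappears on noisy oblique $C^1$ slopes when $\log^3n\ll\lambda\ll n$ (Theorem 3.1). The two sides of (3) can then differ by a factor of order at least $\sqrt N/\log N$ (Corollary 3.1). It also gives a deterministic lower bound on the size of every bounded component of the gradient support, for any design (Theorem 3.2).

## 2. PROPAGATION OF THE D-SUPPORT

The statements of Sections 2 and 3 are proved in Section 5.

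### 2.1. Notations and definitions

We extend images periodically to $\mathbb Z^2$ and write $\rho_i=|(\mathbf D\mathbf x)_i|$. The *D-support* is $\mathcal I=\{i:\rho_i>0\}$. The value $x_i$ enters only the gradients at $i$, $i-e_1$ and $i-e_2$. Hence, counting over one period,

$$\mathrm{nullity}(\mathbf D_{\mathcal J})\ \ge\ \#\{i:\ i,\ i-e_1,\ i-e_2\in\mathcal I\}. \tag{4}$$

For a field $\mathbf q:\mathbb Z^2\to\mathbb R^2$ we have $(\mathbf D^\top\mathbf q)_i=\sum_{l=1}^2(q_{l,i-e_l}-q_{l,i})$. We call $(\mathbf x,\mathbf q)$, periodic or not, a *primal-dual pair* if

$$|q_i|\le1,\qquad(\mathbf D\mathbf x)_i=\rho_iq_i\qquad(i\in\mathbb Z^2).$$

By the KKT conditions, each solution of (2) belongs to a periodic pair with

$$\lambda\mathbf D^\top\mathbf q=\mathbf A^\top(\mathbf y-\mathbf A\mathbf x^\star). \tag{5}$$

A vector $\nu\in\mathbb R^2$ is *oblique* if $\nu_1\nu_2(\nu_1-\nu_2)\ne0$.

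Let $Q_r=\{i:|i|_\infty\le r\}$. We measure a function $\mathbf p:\mathbb Z^2\to\mathbb R$ by a local version of Meyer's $G$-norm [18]:

$$\eta_{\mathbf p}(r)=\sup_{j\in\mathbb Z^2}\min\big\{\|\boldsymbol\xi\|_\infty:\ \mathbf D^\top\boldsymbol\xi=\mathbf p\text{ on }j+Q_r\big\},\qquad [\mathbf p]_R=\sum_{1\le2^l\le2R}\sqrt{\eta_{\mathbf p}(2^l)},$$

where $\|\boldsymbol\xi\|_\infty=\sup_i|\xi_i|$. Note that $\eta_{\mathbf p}(R)\le[\mathbf p]_R^2$. Taking partial sums along rows for $\boldsymbol\xi$ gives

$$[\mathbf p]_R\le C\sqrt{R\|\mathbf p\|_\infty}. \tag{6}$$

The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. A Harnack-type inequality

**Theorem 2.1** *Let $\nu$ be an oblique unit vector and let $\theta>0$. There are constants $\varepsilon,c,R_0>0$ and a basis $v_1,v_2$ of $\mathbb Z^2$, with $|v_1|_\infty=|v_2|_\infty=1$, such that the following holds. Let $R\ge R_0$ be an integer, and let $(\mathbf x,\mathbf q)$ be a primal-dual pair such that*

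*(H1) $\mathbf D^\top\mathbf q=\mathbf p$ on $Q_R$, for some $\mathbf p$ with $[\mathbf p]_R\le\varepsilon$;*

*(H2) the mean of $1-q_i\cdot\nu$ over $Q_R$ is at most $\varepsilon$.*

*Suppose that $i\in Q_{cR}$ and $\rho_i>e^{-cR}\sum_{Q_R}\rho$. Then every pixel $j=i+l_1v_1+l_2v_2$, with integers $l_1,l_2\ge0$ and $l_1+l_2\le cR$, satisfies*

$$\rho_j\ge c^{\,l_1+l_2}\rho_i>0,\qquad |q_j-\nu|\le\theta. \tag{7}$$

*The constants depend only on $\theta$ and on a lower bound for $|\nu_1\nu_2(\nu_1-\nu_2)|$.*

**Remark 1:** Hypothesis (H2) is only an average, and it allows order $\varepsilon R^2$ pixels with a wrong direction. The main difficulty is to exclude wrong directions even at pixels that carry an exponentially small share of the variation.

## 3. MAIN RESULTS

### 3.1. No flat pixels on noisy slopes

Let $f$ be a bounded function on the torus $\mathbb R^2/\mathbb Z^2$. Let $\Omega$ be an open set on which $f$ is $C^1$ and $\nabla f$ is oblique. Outside $\Omega$, the image may have edges or texture. In this subsection we take

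$$\mathbf A=\mathbf I_N,\qquad x_{0,i}=f(i/n),\qquad\mathbf b\sim\mathcal N(0,\sigma^2\mathbf I_N),$$

with $\sigma>0$ fixed. We also fix sequences $\lambda_n^-\le\lambda_n^+$ such that

$$\lambda_n^-/\log^3n\to\infty,\qquad\lambda_n^+/n\to0. \tag{8}$$

**Theorem 3.1** *Let $S\subset\Omega$ be compact and let $\theta>0$. For all large $n$, the following holds with probability at least $1-n^{-10}$. For every $\lambda\in[\lambda_n^-,\lambda_n^+]$ and every pixel with $i/n\in S$,*

$$(\mathbf D\mathbf x^\star)_i\ne0\qquad\text{and}\qquad\left|\frac{(\mathbf D\mathbf x^\star)_i}{|(\mathbf D\mathbf x^\star)_i|}-\frac{\nabla f(i/n)}{|\nabla f(i/n)|}\right|\le\theta .$$

**Remark 2:** The solution thus recovers the orientation of the level lines at every single pixel of $S$. The statement is uniform in $\lambda$, so it covers any data-driven choice within the range (8).

**Corollary 3.1** *Assume in addition that $\Omega$ has full measure and that $\mathrm{TV}(\mathbf x_0)=O(n)$. For any deterministic $\lambda_n\in[\lambda_n^-,\lambda_n^+]$, the isotropic solution satisfies*

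$$\frac{\mathrm{nullity}(\mathbf D_{\mathcal J})}{N}\to1\ \text{ in probability},\qquad\mathbb E\,\widehat{\mathrm{df}}=O(\sqrt N\log N).$$

*For the anisotropic solution with the same data and the same $\lambda_n$, the expected nullity of the rows of $\mathbf D$ that annihilate it is $O(\sqrt N\log N)$.*

**Remark 3:** An example is $f(s)=\sin2\pi s_1+\sin2\pi s_2$. For such images, (3) is asymptotically no better than $\widehat{\mathrm{df}}\le N$. The low complexity of the isotropic solution therefore comes from the curvature term in the DOF formula of [1, 5], and not from sparsity.

### 3.2. General design

For a non-constant solution of (2), define the length

$$R^\star=\lambda\big/\|\mathbf A^\top(\mathbf y-\mathbf A\mathbf x^\star)\|_\infty .$$

It is finite, because $\langle\mathbf D^\top\mathbf q,\mathbf x^\star\rangle=\mathrm{TV}(\mathbf x^\star)>0$. Connected components of $\mathcal I\subset\mathbb Z^2$ are taken with eight neighbors. The finite components are those that do not wind around the torus.

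**Theorem 3.2** *Let $\mathbf A$, $\mathbf y$ and $\lambda>0$ be arbitrary, and let $\mathbf x^\star$ be any non-constant solution of* (2).

*(i) Every finite component of $\mathcal I$ contains a full square with at least $cR^\star$ pixels per side, where $c>0$ is an absolute constant. If such a component exists, then $\mathrm{nullity}(\mathbf D_{\mathcal J})\ge c'(R^\star)^2$, with $c'>0$ absolute.*

*(ii) Consider a sequence of such problems with $n\to\infty$ and $\liminf R^\star/n>0$. Suppose that the images $s\mapsto x^\star_{\lfloor ns\rfloor}$ converge in $L^1$ of the torus to $X$. Unless $X$ is a function of $s_1$ alone, of $s_2$ alone, or of $s_1+s_2$ alone,*

$$\liminf\ \mathrm{nullity}(\mathbf D_{\mathcal J})/N>0 .$$

**Remark 4:** When denoising data with values in $[0,1]$, truncation shows that $\mathbf x^\star$ also has values in $[0,1]$, so $R^\star\ge\lambda$. The scaling in (ii) is then $\lambda\asymp n$, which discretizes a fixed continuum problem. A positive fraction of the pixels is non-flat even if $X$ is the indicator of a disc.

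**Remark 5:** The analysis in [1] assumes that the null spaces of $\mathbf A$ and $\mathbf D_{\mathcal J}$ meet only at zero. This forces $\mathrm{nullity}(\mathbf D_{\mathcal J})\le M$. Whenever the conclusion of (ii) applies and $M=o(N)$, that assumption fails for large $n$.

## 4. EXAMPLES AND DISCUSSIONS

### 4.1. Oblique edges

Let $x_i=X(i_1-i_2)$, with increments $\Delta_s=X(s+1)-X(s)\ge0$. The penalty per line is $\sum_s(\Delta_s^2+\Delta_{s-1}^2)^{1/2}$. Raising an increment inside a uniform ramp costs $\sqrt2$ per unit. Creating a new increment next to the last nonzero one costs only $1$. This gap is the reason why the support spreads.

The resulting tails can be very small. Take $\Delta_s=e^{-s^2/L}$ on $\mathbb Z$. Then $q_i$ is the unit vector along $(1,-e^{(2s-1)/L})$, where $s=i_1-i_2$, so $\|\mathbf D^\top\mathbf q\|_\infty\le C/L$. Theorem 2.1 applies with $\nu=(1,-1)/\sqrt2$ and $R$ a small multiple of $L$. Over $cR$ pixels, $\rho$ drops by a factor $e^{-c'R}$. So an exponential loss in (7) cannot be avoided, and thresholding at a fixed tolerance need not identify $\mathcal J$.

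### 4.2. Scope of the results

The three exceptions in Theorem 3.2(ii) are necessary. If $\mathbf A=\mathbf I_N$ and $\mathbf y$ depends only on $i_1$, on $i_2$, or on $i_1+i_2$, then (2) reduces to 1-D TV denoising. A square wave is then restored as a square wave, with nullity at most 2.

Theorem 3.1 does not exclude zones that look flat on a display. It is also compatible with [6], since data that produce a flat pixel in $S$ may form a set of positive but small probability. It says nothing when $\lambda$ is comparable to $\sigma$, and we do not claim that the power of the logarithm in (8) is optimal.

## 5. PROOFS

### 5.1. Proof of Theorem 2.1

We construct a second dual field with the same divergence as $\mathbf q$ and with direction close to $\nu$ everywhere. We then compare the two fields through an exponentially weighted test function. The tools are monotone schemes [19], the discrete one-sided Lipschitz estimate [20], and weights in the manner of Agmon [21].

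**Stream functions.** For a scalar function $h$ on $\mathbb Z^2$, whose arguments we call *sites*, put

$$(\mathbf Kh)_i=h_i\,(1,-1)+h_{i-e_1}\,(0,1)+h_{i-e_2}\,(-1,0).$$

Then $\mathbf D^\top\mathbf K=0$. Conversely, a field with zero divergence on $Q_R$ has the form $\mathbf Kh$ on $Q_{R-1}$. For finitely supported $\varphi$,

$$\sum_i\rho_i\,q_i\cdot(\mathbf K\varphi)_i=\langle\mathbf D\mathbf x,\mathbf K\varphi\rangle=0. \tag{9}$$

**Coordinates.** The three vectors in $\mathbf K$ sum to zero, and their inner products with $\nu$ are nonzero. After changing the signs of $\mathbf x,\mathbf q,\mathbf p,\nu$ if necessary, exactly one of these products is positive.

Let $(o_0,o_1,o_2)$ be the cyclic permutation of the offsets $(0,-e_1,-e_2)$ that puts the positive one first. Let $\alpha$ and $\gamma$ be the vectors attached to $o_0$ and $o_2$. Give the label $(t,k)$ to the pixel $i=t(o_0-o_1)+k(o_2-o_1)$ and to the site $i+o_1$. Then

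$$(\mathbf Kh)(t,k)=[h(t+1,k)-h(t,k)]\,\alpha+[h(t,k+1)-h(t,k)]\,\gamma .$$

We call $(t+1,k)$ the *upper* site of the pixel $(t,k)$, and $(t,k)$, $(t,k+1)$ its *lower* sites. Set $v_1=o_1-o_0$ and $v_2=o_2-o_0$.

Write $q=\tau\alpha+u\gamma$. For $o_0=0,-e_1,-e_2$, the coordinates $(\tau,u)$ are respectively $(-q_2,-q_1-q_2)$, $(q_1+q_2,q_1)$ and $(-q_1,q_2)$. In each case, substitution gives, for any field,

$$u(t+1,k)-u(t,k)-\tau(t,k+1)+\tau(t,k)=(\mathbf D^\top\mathbf q)_{i-o_1}. \tag{10}$$

Accordingly, we put $P(t,k)=p_{i-o_1}$.

Near $\nu=\tau_0\alpha+u_0\gamma$, the unit circle is a strictly concave graph $\tau=F(u)$, with $F'(u_0)=-\gamma\cdot\nu/\alpha\cdot\nu\in(0,1)$. Choose small $\delta\le1/2$ and $c_0>0$. Let $\mathcal U=[u_0-\delta,u_0+\delta]$ and $\mathcal A=\{F(u)\alpha+u\gamma:u\in\mathcal U\}$. We can arrange that

$$c_0\le F'\le1-c_0,\quad F''\le-c_0\quad\text{on }\mathcal U;\qquad \alpha\cdot q\ge c_0,\quad|q-\nu|\le\theta\quad\text{on }\mathcal A.$$

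Extend $F$ outside $\mathcal U$ by its tangent lines. The unit disc then lies in $\{\tau\le F(u)\}$. Let $R'=\lfloor R/32\rfloor$.

**Lemma 5.1** *Let $|U_0-u_0|\le\delta/2$. Define $U(-R',\cdot)\equiv U_0$ and, for $k\in\mathbb Z$,*

$$U(t+1,k)=U(t,k)+F(U(t,k+1))-F(U(t,k))+P(t,k). \tag{11}$$

*If $\varepsilon$ is small, then $|U-U_0|\le\delta/4$ for $-R'\le t\le2R'$.*

*Proof.* Let $V$ solve (11) with $P=0$, starting from values in $\mathcal U$. We need three facts.

(a) Let $\Sigma_k$ be the sum of $V$ over $\{k,\dots,k+m-1\}$. One step replaces $\Sigma_k$ by $\Sigma_k+F(V_{k+m})-F(V_k)$, which is a convex combination of $\Sigma_k$ and $\Sigma_{k+1}$. So the range of the means over windows of length $m$ does not grow. In particular, $V$ stays in $\mathcal U$.

(b) Let $z_k=V_{k+1}-V_k\in[-1,1]$ and $\vartheta=F'(V_{k+1})$. By Taylor's formula, the next value of $z_k$ is at most

$$(1-\vartheta)z_k+\vartheta z_{k+1}-\tfrac{c_0}2(z_k^2+z_{k+1}^2).$$

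This expression is nondecreasing in $z_k,z_{k+1}\in[-1,1]$. So $Z=\sup_k(z_k)_+$ is replaced by at most $Z-c_0Z^2$, and $Z\le1/(c_0s)$ after $s$ steps. Now compare $V_k$ with the windows that end and start at $k$. If all means of length $m$ are initially within $B$ of $U_0$, then after $s$ steps

$$|V-U_0|\le B+C(m-1)/s .$$

(c) Suppose that $V=U$ at some time, and let $m\le s$. We claim that at most $s$ steps later, their means over any window of length $m$ differ by at most $Cs\eta/m$, where $\eta=\eta_{\mathbf p}(4s)$.

The domain of dependence of the window lies in a translate of $Q_{4s}$. On this domain, $P$ is the left side of (10) for a field with coordinates $\xi^\tau,\xi^u=O(\eta)$. Start $G$ as a primitive in $k$ of $-\xi^u$, of size $O(s\eta)$, and set

$$G(t+1,k)=G(t,k)+F(U(t,k))-F(V(t,k))-\xi^\tau(t,k).$$

By induction, $G(t,k+1)-G(t,k)=(U-V-\xi^u)(t,k)$. Hence $G(t+1,k)$ is a convex combination of $G(t,k)$ and $G(t,k+1)$, up to $O(\eta)$. Thus $|G|\le Cs\eta$ throughout, and summing over the window proves the claim.

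We now combine the scales, assuming $\mathbf p\ne0$. Let $J$ be the least integer with $2^J\ge3R'$. For $0\le j\le J$, put

$$\eta_j=\eta_{\mathbf p}(2^{j+2})\in(0,1],\qquad m_j=\lceil2^j\sqrt{\eta_j}\,\rceil\le2^j .$$

Assume by induction that $U\in\mathcal U$ before time $t$. Let $B_j$ be the supremum, up to time $t$, of the distance from $U_0$ to a mean of $U$ of length $m_j$.

To bound such a mean, start $V$ from $U$ exactly $2^j$ steps earlier. If that time precedes $-R'$, start at $-R'$ instead, so that $V\equiv U_0$. Facts (a)–(c) give

$$B_J\le C\sqrt{\eta_J},\qquad B_j\le B_{j+1}+C\sqrt{\eta_{j+1}}+C\sqrt{\eta_j}\quad(j<J).$$

Since $m_0=1$, we obtain $|U(t,\cdot)-U_0|\le B_0\le C[\mathbf p]_R\le\delta/4$. This closes the induction. ■

We work on the triangle of sites $T=\{t\ge-R',\ k\ge-R',\ t+k\le R'\}$, and on the pixels whose three sites lie in $T$. For large $R$ we have $Q_r\subset T\subset Q_{R/2}$, where $r=\lfloor R'/5\rfloor$. Small parameters $\kappa,\beta,\omega,c_1,\varepsilon$ will be fixed in this order. No constant depends on $\varepsilon$ or $R$.

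**Step 1: an approximate comparison field.** By (H1), $\mathbf D^\top\mathbf q=\mathbf D^\top\boldsymbol\xi$ on $Q_R$ for some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le\varepsilon^2$. So there is a function $g$, with mean zero on $Q_{R-1}$, such that

$$\mathbf q+\mathbf Kg=\nu+\boldsymbol\xi\quad\text{on }Q_{R-1}.$$

Since $|q-\nu|^2\le2(1-q\cdot\nu)$, hypothesis (H2) and the Poincaré inequality give $\sum_{Q_{R-1}}|g|\le C\sqrt\varepsilon R^3$. The increments of $g$ are bounded, so this sum is at least $c\max|g|^3$. Therefore

$$|g|\le C\varepsilon^{1/6}R\quad\text{on }T. \tag{12}$$

**Step 2: a feasible comparison field.** We define $h$ on $T$ row by row. Write $u'=u+h(t,k+1)-h(t,k)$ at the pixel $(t,k)$. On the row $t=-R'$, choose $h$ so that $u'=u_0$ and $\min h=0$. Then set

$$h(t+1,k)=h(t,k)+F(u')-\tau-\psi,\qquad\psi=\kappa\,\zeta(u')\min\{1,\ h(t,k)+h(t,k+1)\}, \tag{13}$$

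where $\zeta(v)=(1-4|v-u_0|/\delta)_+$ and $\kappa\le c_0\delta/4$. Thus

$$\mathbf q':=\mathbf q+\mathbf Kh=(F(u')-\psi)\,\alpha+u'\gamma .$$

We claim that

$$0\le h\le C\varepsilon^{1/6}R,\qquad|u'-u_0|\le3\delta/4. \tag{14}$$

Since $\tau\le F(u)$, we have $h(t+1,k)\ge c_0[h(t,k)+h(t,k+1)]-\psi$. By induction, $h\ge0$.

The coordinates $(\tau'',u'')$ of $\nu+\boldsymbol\xi$ satisfy $|u''-u_0|\le C\varepsilon^2$ and $\tau''\ge F(u'')-C\varepsilon^2$. So $h-g$ has oscillation at most $C\varepsilon^2R$ on the first row. Moreover, $(h-g)(t+1,k)$ is at most a convex combination of its values at the two lower sites, plus $C\varepsilon^2$. With (12), this gives the upper bound on $h$.

By (10), $u'$ solves (11) with $F$ replaced, at the pixel $(t,k)$, by

$$F_{t,k}=F-\kappa\min\{1,\ h(t,k)+h(t,k+1)\}\,\zeta .$$

Each $F_{t,k}$ is nondecreasing and 1-Lipschitz, so this recursion preserves order. Let $U^\pm$ be the solutions in Lemma 5.1 with $U_0=u_0\pm\delta/2$. They satisfy $\zeta(U^\pm)=0$, so they solve the same recursion as $u'$. Hence $U^-\le u'\le U^+$, which completes (14).

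Call a pixel of $\mathcal I$ *good* if $q\in\mathcal A$, and *bad* otherwise. By (14), $q'=\tilde q-\psi\alpha$, where $0\le\psi\le\kappa$ and $\tilde q$ lies in a fixed compact part of the interior of the arc $\mathcal A$. For small $\kappa$, it follows that $|q'|\le1$ and that $|q-q'|\ge c$ at bad pixels. Consequently,

$$q\cdot\mathbf Kh\le-\tfrac12|q-q'|^2\le-c\qquad\text{at bad pixels}. \tag{15}$$

**Step 3: a test function.** Define

$$H=e^{\beta h}-1,\qquad W=e^{-\beta g},\qquad\Phi=H^{1+\omega}W^{-\omega}.$$

An asterisk denotes the maximum over the three sites of a pixel. We claim that, for suitable $\beta,\omega$ and all small $\varepsilon$,

$$q\cdot\mathbf K\Phi\le-c\,\Phi^*\qquad\text{at every pixel of }\mathcal I. \tag{16}$$

*Bad pixels.* The increments of $h$ are bounded, since $|\mathbf Kh|\le2$. By (15) and Taylor's formula, for small $\beta$,

$$q\cdot\mathbf KH\le\beta e^{\beta h^*}(q\cdot\mathbf Kh+C\beta)\le-c\beta H^*.$$

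Also $h^*\ge c$, because $h\ge0$ and $|\mathbf Kh|\ge c$. Let $W_0$ be the value of $W$ at one of the three sites. Since $0\le z-z^{1+\omega}\le\omega$ on $[0,1]$, at all three sites we have

$$\Phi=(H^*)^{1+\omega}W_0^{-\omega}\,\big(H/H^*+O(\omega)\big).$$

This proves (16) once $\omega$ is small compared with $\beta$. With (12), we also get

$$\Phi^*\ge c\exp(-C\varepsilon^{1/6}R)\qquad\text{at bad pixels}. \tag{17}$$

*Good pixels.* For a function $\varphi$, write

$$\varphi^+=\varphi(t+1,k),\qquad\bar\varphi=(1-F'(u))\,\varphi(t,k)+F'(u)\,\varphi(t,k+1).$$

The vector $q$ is orthogonal to the tangent $F'(u)\alpha+\gamma$. Hence

$$q\cdot\mathbf K\varphi=(\alpha\cdot q)(\varphi^+-\bar\varphi). \tag{18}$$

Since $\tau=F(u)$ and $u,u'\in\mathcal U$, equation (13) gives

$$h^+\le\bar h-\tfrac{c_0}2(u'-u)^2-\psi .$$

By Jensen's inequality, $H^+\le\bar H$.

If $|u-u_0|\le\delta/16$, then either $|u'-u|\ge\delta/16$ or $\zeta(u')\ge1/2$. In both cases $h^+\le\bar h-c\min\{1,\bar h\}$. Treating $\bar h\le1$ and $\bar h>1$ separately, we get

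$$H^+\le(1-c\beta)(e^{\beta\bar h}-1)\le(1-c\beta)\bar H\qquad\text{if }|u-u_0|\le\delta/16. \tag{19}$$

Next, $q\cdot\mathbf Kg\le-\frac12|q-\nu|^2+\varepsilon^2$ and $|\mathbf Kg|\le|q-\nu|+\varepsilon^2$. By (18), for small $\beta$,

$$\bar W/W^+\le1+\beta(g^+-\bar g)+C\beta^2|\mathbf Kg|^2\le1-c\beta|q-\nu|^2+C\varepsilon^2. \tag{20}$$

The function $(H,W)\mapsto H^{1+\omega}W^{-\omega}$ is convex, being the perspective of $H^{1+\omega}$. So $\bar\Phi\ge\bar H^{1+\omega}\bar W^{-\omega}$.

If $|u-u_0|\le\delta/16$, then (19) and (20) give $\Phi^+\le(1-c\beta)(1+C\varepsilon^2)\bar\Phi$. Otherwise $|q-\nu|\ge c$, and (20) gives $\Phi^+\le(1-c\beta+C\varepsilon^2)^\omega\,\bar\Phi$. With $\beta,\omega$ fixed and $\varepsilon$ small, both cases yield $\Phi^+\le(1-c)\bar\Phi$. In particular $\bar\Phi\ge c_0\Phi^*$, and (18) proves (16).

**Step 4: bad pixels have exponentially small gradients.** Let $\chi_z=e^{-c_1|z|_\infty}$ on $Q_r$, and $\chi=0$ elsewhere. For small $c_1$, inequality (16) gives

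$$q_i\cdot\mathbf K(\chi\Phi)_i\le-c\,\chi_i\Phi^*_i\qquad(i\in\mathcal I\cap Q_{r-1}).$$

The other pixels where $\mathbf K(\chi\Phi)\ne0$ lie in $Q_{r+1}$. There, (12) and (14) give $|\mathbf K(\chi\Phi)|\le C\exp(-c_1r+C\varepsilon^{1/6}R)$.

Apply (9) with $\varphi=\chi\Phi$, and use (17). For $\varepsilon$ small and $R$ large, every bad pixel $i\in Q_{r/2}$ satisfies

$$\rho_i\le C\exp\big(-\tfrac12c_1r+C\varepsilon^{1/6}R\big)\sum_{Q_R}\rho\ \le\ e^{-c_2R}\sum_{Q_R}\rho. \tag{21}$$

**Step 5: propagation.** Let $i$ be good, and let $z$ be one of its lower sites. Take for $\varphi$ in (9) the indicator of $z$. The sum then has three terms. By (18), the term of $i$ is at most $-c_0^2\rho_i$. So another pixel $j$ has a term at least $c_0^2\rho_i/2$, which implies $\rho_j\ge c_3\rho_i$.

If $j\in Q_{r/2}$ and $c_3\rho_i$ exceeds the right side of (21), then $j$ is good. By (18), a good pixel has a positive coefficient only at its upper site. So $z$ is the upper site of $j$, and the two choices of $z$ give $j=i+v_1$ and $j=i+v_2$.

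Finally, choose $c\le c_3$ so small that $c+c\log(1/c_3)\le c_2$ and $Q_{2cR+1}\subset Q_{r/2}$. By (21), the pixel $i$ in the theorem is good. Induction on $l_1+l_2$ proves (7). ■

### 5.2. Proof of Theorem 3.1

**The noise.** As in [13], write $\mathbf b=\bar b\mathbf 1+\mathbf D^\top\boldsymbol\xi$, where $\bar b$ is the mean of $\mathbf b$ and $\boldsymbol\xi=\mathbf D(\mathbf D^\top\mathbf D)^\dagger\mathbf b$. The nonzero eigenvalues of $\mathbf D^\top\mathbf D$ are at least $16|k|^2/n^2$, for frequencies $0<|k|_\infty\le n/2$. Each coordinate of $\boldsymbol\xi$ is therefore centered Gaussian, with variance at most $C\sigma^2\sum|k|^{-2}\le C\sigma^2\log n$. So the event

$$\mathcal E=\{\|\boldsymbol\xi\|_\infty\le C_0\sigma\log n\}$$

has probability at least $1-n^{-10}$, for an absolute constant $C_0$.

The rest of the proof is deterministic on $\mathcal E$. Put $\mathbf x=\mathbf x^\star-\bar b\mathbf 1$ and $\boldsymbol\xi'=\boldsymbol\xi/\lambda$. By (5) and (8),

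$$\lambda\mathbf D^\top(\mathbf q-\boldsymbol\xi')=\mathbf x_0-\mathbf x,\qquad\eta:=\|\boldsymbol\xi'\|_\infty=o(\log^{-2}n). \tag{22}$$

Fix a pixel $j$ with $j/n\in S$, and translate it to the origin. Write $\nabla f(j/n)/n=a\nu$ with $|\nu|=1$, so that $a\asymp1/n$. Let $L=\sqrt{\lambda n}$. Then $L\to\infty$ and $\lambda/L=L/n\to0$.

For a large constant $\Lambda$, define on $\mathbb Z^2$

$$\chi_i=e^{-|i|/(\Lambda L)},\qquad\langle\varphi\rangle=\sum\chi\varphi\Big/\sum\chi .$$

We use $D_l(\chi\varphi)_i=\chi_i(D_l\varphi)_i+\varphi_{i+e_l}(D_l\chi)_i$ and $|\mathbf D\chi|\le C\chi/(\Lambda L)$. All estimates below are uniform in $j$ and $\lambda$.

**Verification of (H1).** Let $\mathbf w=\mathbf x-f(j/n)$ and $(d_1,d_2)=(\mathbf D\mathbf x)_i$. Then

$$D_l(\mathbf w^3)_i=d_l\,(w_i^2+w_iw_{i+e_l}+w_{i+e_l}^2),$$

and the last factor is comparable to $w_i^2+d_l^2$. Consequently,

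$$q\cdot\mathbf D(\mathbf w^3)\ge c\rho\,(w^2+\rho^2)\ge c'|\mathbf D(\mathbf w^3)|.$$

So $(q-\xi')\cdot\mathbf D(\mathbf w^3)\ge0$ for large $n$. Testing (22) against $\chi\mathbf w^3$ gives

$$\langle w^4\rangle\le\langle|x_0-f(j/n)|\,|w|^3\rangle+C(\lambda/L)\langle|w|^3\rangle .$$

Since $f$ is bounded, and $C^1$ near $S$, we have $|x_{0,i}-f(j/n)|\le C|i|/n$ for all $i$. Hölder's inequality yields

$$\langle w^4\rangle^{1/4}+\langle(x_0-x)^4\rangle^{1/4}\le CL/n. \tag{23}$$

Let $\mathbf p_1$ equal $(\mathbf x_0-\mathbf x)/\lambda$ on $Q_L$ and zero elsewhere. By (23), $\|\mathbf p_1\|_4\le CL^{-1/2}$.

We invert the divergence with the Pólya urn flow [22]. It is

$$E_i=-\frac{(i_1+1,\ i_2+1)}{(i_1+i_2+1)(i_1+i_2+2)}\quad\text{for }i_1,i_2\ge0,$$

and zero elsewhere. Then $\mathbf D^\top E$ is the indicator of the origin, and $|E_i|\le C/(1+|i|)$. Convolve $E$ with the restriction of $\mathbf p_1$ to a translate of $Q_r$. Hölder's inequality gives $\eta_{\mathbf p_1}(r)\le C\sqrt r\,\|\mathbf p_1\|_4\le C\sqrt{r/L}$.

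The function $\mathbf p=\mathbf p_1+\mathbf D^\top\boldsymbol\xi'$ equals $\mathbf D^\top\mathbf q$ on $Q_L$. For $R\le L$, it satisfies

$$[\mathbf p]_R\le C(R/L)^{1/4}+C\sqrt\eta\,\log n .$$

So (H1) holds for large $n$ with $R=\lfloor\varepsilon'L\rfloor$, where $\varepsilon'>0$ is a small constant.

**Verification of (H2).** Let $\ell_i=f(j/n)+a\nu\cdot i$, $\mathbf v=\mathbf x-\boldsymbol\ell$, and $\pi_i=1-q_i\cdot\nu\ge\frac12|q_i-\nu|^2$. Since $\mathbf D\mathbf v=\rho q-a\nu$, we have

$$(q-\nu)\cdot\mathbf D\mathbf v=(\rho+a)\pi,\qquad|\mathbf D\mathbf v|\le\rho+a=\rho\pi+2a+\nu\cdot\mathbf D\mathbf v .$$

For $\eta\le1$, it follows that

$$(q-\nu-\xi')\cdot\mathbf D\mathbf v\ge a\pi-2\eta a-\eta\,\nu\cdot\mathbf D\mathbf v .$$

Test (22) against $\chi\mathbf v$, using $\mathbf D^\top\nu=0$, and sum the last term by parts. This gives

$$\langle v^2\rangle+\lambda a\langle\pi\rangle\le\langle(x_0-\ell)v\rangle+2\eta\lambda a+\frac{C}{\Lambda}\,\frac Ln\,\big(\langle\pi\rangle^{1/2}+\eta\big)\langle v^2\rangle^{1/2},$$

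with $C$ absolute. Here $\lambda a\asymp(L/n)^2$. We take $\Lambda$ large enough, depending only on $f$ and $S$, for Young's inequality to absorb the product $\langle\pi\rangle^{1/2}\langle v^2\rangle^{1/2}$.

The ratio $|x_{0,i}-\ell_i|/(|i|/n)$ is bounded, and it tends to zero uniformly as $|i|/n\to0$. Since $L/n\to0$, we have $\langle(x_0-\ell)^2\rangle=o((L/n)^2)$. We conclude that

$$\langle v^2\rangle=o\big((L/n)^2\big),\qquad\langle\pi\rangle=o(1). \tag{24}$$

As $R\asymp L$, hypothesis (H2) holds for large $n$.

**Conclusion.** Let $c$ be the constant of Theorem 2.1. The triangle

$$\{-l_1v_1-l_2v_2:\ l_1,l_2\ge0,\ l_1+l_2\le cR\}$$

lies in $Q_{cR}$ and contains a square of side comparable to $R$.

Suppose that $\rho\le a/2$ on this square. Choose $l$ with $|\nu_l|\ge1/\sqrt2$. Then $\mathbf v$ is monotone along $e_l$ on the square, with increments at least $a/5$ in absolute value. This gives $\langle v^2\rangle\ge c'(aR)^2$, contrary to (24).

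So the triangle contains a pixel $i$ with $\rho_i>a/2$. By (23), $\sum_{Q_R}\rho\le CaR^3$. For large $n$, Theorem 2.1 therefore applies to $i$, and (7) holds at the origin. ■

### 5.3. Proof of Corollary 3.1

Apply Theorem 3.1 to a finite union of closed squares in $\Omega$ whose area is arbitrarily close to one. With (4), this proves the statement on the isotropic nullity.

The DOF bound is a standard argument, close to [13]. Let $\mathcal T$ be either the isotropic or the anisotropic penalty. The solution has the same mean as $\mathbf y$, so Stein's lemma [3] gives

$$\sigma^2\,\mathbb E\,\widehat{\mathrm{df}}=\mathbb E\langle\mathbf b,\mathbf x^\star\rangle=\sigma^2+\mathbb E\langle\boldsymbol\xi,\mathbf D\mathbf x^\star\rangle\le\sigma^2+\mathbb E\big[\|\boldsymbol\xi\|_\infty\mathcal T(\mathbf x^\star)\big].$$

Comparing the objective at $\mathbf x^\star$ and at $\mathbf x_0+\bar b\mathbf 1$ yields

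$$\lambda\mathcal T(\mathbf x^\star)\le\lambda\mathcal T(\mathbf x_0)+\langle\boldsymbol\xi,\mathbf D(\mathbf x^\star-\mathbf x_0)\rangle .$$

On $\mathcal E$ we have $\|\boldsymbol\xi\|_\infty\le\lambda/2$ for large $n$, so $\mathcal T(\mathbf x^\star)\le3\mathcal T(\mathbf x_0)=O(n)$. Outside $\mathcal E$ we use $\mathcal T(\mathbf x^\star)\le\mathcal T(\mathbf y)$. By Hölder's inequality, that event contributes $O(n^2\log n\cdot n^{-5})$.

Thus $\mathbb E\,\widehat{\mathrm{df}}=O(n\log n)$ in both models. In the anisotropic model, the expected DOF equals the expected nullity of the rows of $\mathbf D$ that annihilate the solution [4]. ■

### 5.4. Proof of Theorem 3.2

We use the following regularity theorem [23, Theorems 21.8 and 28.1]. Let $E\subset\mathbb R^2$ have locally finite perimeter. Suppose that $\mathrm{Per}(E;B)\le\mathrm{Per}(E';B)+|E\triangle E'|$ whenever $E\triangle E'$ is compactly contained in a disc $B$. Then, after modifying $E$ on a null set, $\partial E$ is a one-dimensional $C^1$ submanifold without boundary.

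Call a function on $\mathbb R^2$ *exceptional* if it depends only on $s_1$, only on $s_2$, or only on $s_1+s_2$.

**Lemma 5.2** *Let $(\mathbf x^k,\mathbf q^k)$ be primal-dual pairs with $\|\mathbf D^\top\mathbf q^k\|_\infty\le1/R_k$ and $R_k\to\infty$. Suppose that $X_k(s)=x^k_{\lfloor R_ks\rfloor}$ is bounded in $L^1_{\rm loc}$. Then a subsequence converges in $L^1_{\rm loc}$. If the limit $X$ is not exceptional, then along a further subsequence the D-supports contain squares of side $cR_k$, for some $c>0$.*

*Proof.* Let $\mu_k=R_k^{-1}\sum_i\rho_i^k\,\delta_{i/R_k}$. For $\varphi\in C_c^\infty(\mathbb R^2)$, sampled at the points $i/R_k$,

$$\int\varphi\,d\mu_k=R_k^{-1}\langle\mathbf x^k,\mathbf D^\top(\varphi\mathbf q^k)\rangle .$$

The right side is bounded, so $X_k$ is bounded in $BV_{\rm loc}$. Along a subsequence, $X_k\to X$ in $L^1_{\rm loc}$ and $\mu_k\to\mu$ vaguely. We may also assume that the rescaled fields and their divergences converge weak-$*$ in $L^\infty$. The limit field $z$ satisfies $|z|\le1$ and $|\operatorname{div}z|\le1$, and

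$$\int\varphi\,d\mu=\mathcal L_\varphi(X),\qquad\mathcal L_\varphi(Y):=-\int Y\,(\varphi\operatorname{div}z+z\cdot\nabla\varphi).$$

Lower semicontinuity gives $|DX|\le\mu$. Mollification gives $\mathcal L_\varphi(Y)\le\int\varphi\,d|DY|$ for $\varphi\ge0$ and $Y\in BV_{\rm loc}$. Hence $\mu=|DX|$. By the coarea formula, almost every level set $E=\{X>t\}$ satisfies

$$\mathcal L_\varphi(1_E)=\int\varphi\,d|D1_E|\qquad\text{for all }\varphi. \tag{25}$$

Take $\varphi\ge0$ equal to one on $B$, and compare (25) with the inequality for $Y=1_{E'}$. This verifies the hypothesis of the regularity theorem, so these level sets have $C^1$ boundaries.

Suppose that none of these boundaries has an oblique normal. By continuity of the normal, each of their components is a full line in one of three directions. The level sets are nested, so two such lines cannot cross. They are therefore all parallel, and $X$ is exceptional.

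So some $E$ has an oblique inner normal $\nu$ at a point $s^0\in\partial E$. We claim that the mean of $z$ over $s^0+[-r,r]^2$ tends to $\nu$ as $r\to0$. This is a known property of calibrations [24], and we recall the short argument.

Any weak-$*$ limit of $z(s^0+r\,\cdot)$ is divergence free. It thus equals $(\partial_2\Psi,-\partial_1\Psi)$ for a 1-Lipschitz function $\Psi$ with $\Psi(0)=0$. Let $\nu^\perp=(-\nu_2,\nu_1)$. In the limit, (25) says that $\Psi(t\nu^\perp)=t$ for all real $t$. Letting $t\to\pm\infty$ in $|\Psi(s)-t|\le|s-t\nu^\perp|$ gives $\Psi(s)=s\cdot\nu^\perp$. So the limit is $\nu$, as claimed.

Now fix a small $r$, and consider the square of radius $R=\lfloor rR_k\rfloor$ centered at $\lfloor R_ks^0\rfloor$. For large $k$, hypothesis (H1) holds by (6), and (H2) holds by the claim.

The measure $\mu=|DX|$ charges every neighborhood of $s^0$, since $s^0\in\partial E$. So the central square $Q_{cR}$ carries a fixed fraction of $\sum_{Q_R}\rho$. One of its pixels therefore has $\rho_i\ge c'R^{-2}\sum_{Q_R}\rho>0$. By Theorem 2.1, the D-support contains a triangle, and hence a square, of side comparable to $R_k$. ■

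**Proof of (i).** Let $\mathcal C$ be a finite component of $\mathcal I$. A field is a gradient exactly when its circulation around each unit cell vanishes. That circulation involves only the mutually adjacent pixels $i$, $i+e_1$ and $i+e_2$. So the restriction of $\mathbf D\mathbf x^\star$ to $\mathcal C$ is the gradient of a finitely supported $\mathbf x\ne0$. The pair $(\mathbf x,\mathbf q)$ is primal-dual, its D-support is $\mathcal C$, and $\|\mathbf D^\top\mathbf q\|_\infty=1/R^\star$.

Suppose that no absolute constant $c$ works. Then there are such pairs $(\mathbf x^k,\mathbf q^k)$, with lengths $R_k$, for which every square in the D-support has side less than $R_k/k$. In particular, $R_k\to\infty$. Choose $j$ to maximize

$$e^{(j_1-j_2)/R_k}\sum_{i\in j+Q_{R_k}}|x_i^k| .$$

Translate $j$ to the origin, and multiply $\mathbf x^k$ by a positive constant so that this maximum equals $R_k^2$. Then $X_k$ is bounded in $L^1_{\rm loc}$, and any limit satisfies

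$$\int_{[-1,1]^2}|X|=1,\qquad\int_{s+[-1,1]^2}|X|\le e^{-(s_1-s_2)}\quad(s\in\mathbb R^2).$$

An exceptional function is invariant along $(1,0)$, $(0,-1)$ or $(1,-1)$. The upper bound tends to zero in each of these directions, so $X$ is not exceptional. Lemma 5.2 now gives a contradiction.

A square in a finite component has side less than $n$. The bound on the nullity follows from (4), together with the fact that the nullity is always at least one.

**Proof of (ii).** Choose $c_4>0$ such that $R^\star\ge c_4n$ for large $n$. Apply Lemma 5.2 to an arbitrary subsequence, with $R_k=c_4n$. Its limit $X(c_4\,\cdot)$ is not exceptional. Along a further subsequence, $\mathcal I$ thus contains a square of side $cn$, and (4) gives $\mathrm{nullity}(\mathbf D_{\mathcal J})\ge c'N$. Hence $\mathrm{nullity}(\mathbf D_{\mathcal J})/N$ cannot tend to zero along any subsequence. ■

## 6. CONCLUSIONS

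For isotropic TV with forward differences, low statistical complexity and gradient sparsity are different properties. On noisy oblique $C^1$ slopes, with $\log^3n\ll\lambda\ll n$, the solution has no flat pixel with high probability. When such slopes fill an image whose TV is $O(n)$, the nullity is $(1-o(1))N$, although the expected DOF is $O(\sqrt N\log N)$. For any design, every bounded component of the D-support contains a square of side proportional to $R^\star$.

We have not determined the smallest order of $\lambda$ at which flat pixels disappear, nor the distribution of the gradient magnitudes. The proof uses a scalar stream function, so three-dimensional images would need a different argument.
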